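# The complexity of k-means clustering under the absolute margin condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of $n$ points has absolute margin $\lambda$ if its optimal $k$-means clustering remains the only optimum when each cluster is dilated about its centroid by the factor $1+\lambda$. Le Gouic and Paris showed that the excess risk then controls the squared distance to the optimum, with constant $1+1/\lambda$. We ask whether such a clustering can be computed when the dimension is part of the input. Under the randomized exponential time hypothesis, and with $k$ part of the input, we prove that it cannot be found in polynomial time, even for $\lambda=\exp((\log n)^{1/100})$. We then study the critical margin. A semidefinite program finds the optimum whenever $\lambda\ge 3\sqrt{k(1+\log(n/k))}$. Under the noisy planted sparse vector conjecture, this is optimal up to an absolute constant among polynomial time algorithms, for $3\le k\le n^{1/25}$.

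## 1 Introduction

The $k$-means criterion is most meaningful when every clustering of small risk resembles the optimal one. This property is called stability. A common explanation for the practical success of clustering is that stable instances are also easy, so that the hard instances are of little interest. This paper tests that explanation on the notion of stability of Le Gouic and Paris (2018).

### 1.1 Quantizers and the k-means problem

Let $k\ge2$ and let $x_1,\dots,x_n\in\mathbb R^d$, at least $k$ of them distinct. A *quantizer* is a map $q:\{1,\dots,n\}\to\mathbb R^d$ taking at most $k$ values. Its risk, and its distance to another quantizer $q'$, are given by
$$R(q)=\frac1n\sum_i|x_i-q(i)|^2,\qquad \mathbf F(q,q')^2=\frac1n\sum_i|q(i)-q'(i)|^2 .$$
An optimal quantizer $q^\star$ has $k$ level sets $C_1,\dots,C_k$, called clusters, and its value on $C_a$ is the centroid $c_a$. We write
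$$n_a=|C_a|,\qquad e_i=x_i-q^\star(i),\qquad e(A)=\sum_{i\in A}e_i,$$
so that $e(C_a)=0$. The same notation for sums is used for other families of vectors. Logarithms are natural.

Computing $q^\star$ is NP-hard already for $k=2$ (Aloise et al., 2009). We call a class of inputs $(x_1,\dots,x_n,k)$ *tractable* if some randomized polynomial time algorithm returns the optimal clusters, with probability at least $2/3$, on every input in the class. The dimension is unrestricted.

### 1.2 Stability

Building on the margin condition of Levrard (2015), Le Gouic and Paris derive stability from the behavior of $q^\star$ when the points are pushed away from their centroids.

**Definition 1.1.** The data have *absolute margin* $\lambda>0$ if an optimal quantizer $q^\star$ is the unique optimal quantizer of the dilated data $x_i+\lambda e_i$.

Expanding the squares, this means that
$$2(1+\lambda)\sum_i\langle e_i,q(i)-q^\star(i)\rangle<\sum_i|q(i)-q^\star(i)|^2\qquad\text{for all }q\ne q^\star. \tag{1.1}$$
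Inequality (1.1) persists when $\lambda$ decreases to $0$. Any quantizer $q^\star$ satisfying it is therefore the unique optimum of the original data. It also gives the main inequality of Le Gouic and Paris (2018, Theorem 2.3):
$$\mathbf F(q^\star,q)^2\le\frac{1+\lambda}{\lambda}\,\big(R(q)-R(q^\star)\big)\qquad\text{for all }q. \tag{1.2}$$
Translating the centroids shows that no data satisfy such an inequality with a constant below $1$.

**Remark 1.2.** The original condition asks that the dilated points stay in their cells, and that the optimum be unique for every perturbation of the data in an $L^2$ ball. The proof of (1.2) uses uniqueness only for dilations, and Definition 1.1 retains only that requirement. Our algorithmic result thus applies under the original condition as well. Our lower bounds concern Definition 1.1, and hence also the class of data satisfying (1.2). They do not concern the version with the whole ball, which is far more restrictive because the entire perturbation may be spent on one point.

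### 1.3 Stability and computation

The thesis that meaningful instances are easy is stated by Daniely et al. (2012) and examined by Ben-David (2015). Several results support it. Instances resilient to perturbing the metric by a factor $2$ can be solved exactly (Angelidakis et al., 2017). Approximation schemes exist when removing one center raises the optimal risk by a constant factor (Ostrovsky et al., 2012; Awasthi et al., 2010). The optimum can be approximately recovered when all constant factor approximations are close to it (Balcan et al., 2013). In each case a constant amount of stability suffices. Lower bounds, such as the conditional one of Friggstad et al. (2019), concern weak stability.

Other algorithms assume that the centroids are well separated relative to the operator norm of the residuals (Kumar and Kannan, 2010; Awasthi and Sheffet, 2012; Li et al., 2020). There is also evidence of computational barriers in specific Gaussian mixtures (Davis et al., 2021; Even et al., 2024).

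We know of no earlier study of the complexity of $k$-means under the absolute margin condition. We show, under a standard worst-case hypothesis, that no constant or polylogarithmic margin makes the problem tractable when $k$ is part of the input. Under an average-case conjecture, we determine the order of the margin that does, for $3\le k\le n^{1/25}$.

## 2 Complexity results

### 2.1 Hardness at arbitrarily large margin

The *randomized exponential time hypothesis* states that, for some $\delta>0$, no randomized algorithm solves 3-SAT with $N$ variables in time $O(2^{\delta N})$.

**Theorem 2.1.** *Assume the randomized exponential time hypothesis. Then the class of inputs with absolute margin*
$$\lambda=\exp\big((\log n)^{1/100}\big)$$
*is not tractable. This remains true if the points lie in $\{-1,1\}^d$, $k\le\exp(\sqrt{\log n})$, and every optimal cluster has between $n/(2k)$ and $2n/k$ points.*

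Under the same hypothesis, the problem is therefore hard on data satisfying (1.2) with a constant that tends to its smallest possible value.

**Remark 2.2.** The proof starts from the graph of partial assignments of Manurangsi (2017), subsampled as in Chalermsook et al. (2017). In that graph, a solution gives a clique surrounded by nearly correct vertices, which would destroy the margin. We remove them by conditioning on a rare event, and prove that what remains is sparse at every scale of error. We then convert the isolated clique into clusters through a Rademacher chaos. Related lower bounds under the exponential time hypothesis are known for communities in graphs (Rubinstein, 2017) and hypercontractive norms (Barak et al., 2012).

### 2.2 The critical margin

The relaxation of Peng and Wei (2007) maximizes $\sum_{i,j}Z_{ij}\langle x_i,x_j\rangle$ over positive semidefinite matrices $Z$ with nonnegative entries, unit row sums and trace $k$. The optimal clustering corresponds to $Z^\star=\sum_a n_a^{-1}\mathbf 1_{C_a}\mathbf 1_{C_a}^\top$.

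**Theorem 2.3.** *If the data have absolute margin $\lambda\ge3\sqrt{k(1+\log(n/k))}$, then $Z^\star$ is the unique solution of the relaxation. This class of inputs is tractable.*

We obtain this by verifying the proximity condition of Li et al. (2020). To show that both factors $\sqrt k$ and $\sqrt{\log n}$ are needed, we use the following assumption.

**Conjecture 2.4 (Noisy planted sparse vector).** For an integer $h$, set $m=h^{25}$, $d=h^{20}$, $\rho=h^{-5}$ and $\theta=(2\rho)^{-1/2}$. Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Given $u$, observe $m$ independent copies of $\theta vu+\zeta$, where $v$ and $\zeta$ are independent,
$$\mathbf P(v=1)=\mathbf P(v=-1)=\rho/2,\qquad \mathbf P(v=0)=1-\rho,\qquad\zeta\sim N(0,I-uu^\top/2).$$
No randomized polynomial time algorithm returns a unit vector $\hat u$ such that $|\langle\hat u,u\rangle|\to1$ in probability as $h\to\infty$.

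This is one instance of the conjecture of Mao and Wein (2021), supported by their low-degree lower bounds, that recovery is hard when $d\rho\gg\sqrt m$. Here $d\rho=m^{3/5}$. The noise in the direction $u$ matters, since lattice reduction solves the noiseless problem (Zadik et al., 2022).

**Theorem 2.5.** *There is an absolute constant $c>0$ with the following property. Assume Conjecture 2.4. Let $k(n)$ be computable in polynomial time, with $3\le k(n)\le n^{1/25}$ for large $n$. Then the class of inputs with $k=k(n)$ and absolute margin $c\sqrt{k\log n}$ is not tractable.*

**Remark 2.6.** Under Conjecture 2.4, the critical margin is thus of order $\sqrt{k\log n}$ throughout this range, including for fixed $k\ge3$. We do not obtain this order from a worst-case hypothesis: in Theorem 2.1, $k$ grows with $n$ and the margin is $k^{o(1)}$. Neither lower bound covers $k=2$.

### 2.3 A criterion for the margin

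Both lower bounds require checking (1.1) against all quantizers. The next result reduces this to estimates on sums of residuals. Consider any partition into $k$ nonempty sets $C_a$ with distinct centroids $c_a$, and define $q^\star$ and $e_i$ from it. Put
$$\Delta_a=\min_{b\ne a}|c_a-c_b|,\qquad\Delta=\min_a\Delta_a,\qquad\omega=\min_an_a\Delta_a^2 .$$
For a set $A$ of indices, put
$$\operatorname{mix}(A)=|A|-\max_a|A\cap C_a|,\qquad W(A)=\omega+\tfrac14\Delta^2\operatorname{mix}(A).$$

**Proposition 2.7.** *Let $0<\varepsilon\le1/60$. Suppose that*

1. *$\langle e_i,c_b-c_a\rangle\le\varepsilon|c_b-c_a|^2$ for all $a,b$ and all $i\in C_a$;*
2. *$|e(A)|^2\le\varepsilon^2|A|\,W(A)$ for all $A$.*

*Then the partition is optimal and the data have absolute margin $1/(60\varepsilon)$.*

The second condition is a form of resilience in the sense of Steinhardt et al. (2018), whose computational aspects are studied by Hopkins and Li (2019). It constrains averages of residuals but allows individual residuals to be much longer than $\Delta$. This is what separates the absolute margin from conditions that compare $\Delta^2$ with the optimal risk.

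## 3 Proofs

We prove the criterion first and then the three theorems. Two auxiliary arguments are deferred to the appendix.

### 3.1 Proof of Proposition 2.7

Fix $q\ne q^\star$. Write $D(B)=\sum_{i\in B}|q(i)-q^\star(i)|^2$, and let $D>0$ be the sum over all indices.

Consider a level set $A$ of $q$, with value $z$. Let $c_b$ be a centroid nearest to $z$, and put $t=|z-c_b|$. For $i\in A$ we have $t\le|z-q^\star(i)|$, hence $|c_b-q^\star(i)|\le2|z-q^\star(i)|$. The first assumption gives
$$\sum_{i\in A}\langle e_i,z-q^\star(i)\rangle\le4\varepsilon D(A)+t\,|e(A)|. \tag{3.1}$$
Moreover $t^2|A|\le D(A)$, and each index in $A\setminus C_b$ contributes at least $\Delta_b^2/4$ to $D(A)$. By the second assumption,
$$t\,|e(A)|\le\varepsilon\sqrt{D(A)(\omega+D(A))}\le\varepsilon\big(D(A)+\omega/2\big). \tag{3.2}$$

The open balls $B(c_a,\Delta_a/2)$ are disjoint. Call $A$ *matched* if $z$ lies in $B(c_b,\Delta_b/2)$ and no other value of $q$ does. Let $k_0,k_1,k_2$ count the balls containing no value, one value and several values of $q$. Since $k_1+2k_2\le k$, we have $k_2\le k_0$. An empty ball forces $D(C_a)\ge\omega/4$. Hence the number of unmatched level sets is at most
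$$k-k_1\le2k_0\le8D/\omega. \tag{3.3}$$

Now let $A$ be matched. Every value of $q$ is at distance at least $t$ from $c_b$, so $n_bt^2\le D(C_b)$. Since $e(C_b)=0$,
$$e(A)=e(A\setminus C_b)-e(C_b\setminus A).$$
Each of the two sets $B$ on the right satisfies $|B|\Delta_b^2/4\le D(B)$. Using $\omega\le n_b\Delta_b^2$ and $t<\Delta_b/2$, we get
$$t\,|e(B)|\le\varepsilon\sqrt{4D(C_b)D(B)+D(B)^2}\le\varepsilon\big(D(B)+2D(C_b)\big).$$
Thus $t|e(A)|\le\varepsilon(D(A)+5D(C_b))$. Distinct matched sets have distinct indices $b$.

Sum (3.1) over all level sets, using (3.2) and (3.3) for the unmatched ones. This yields
$$\sum_i\langle e_i,q(i)-q^\star(i)\rangle\le(4+1+4+5)\,\varepsilon D .$$
For $\lambda=1/(60\varepsilon)$ we have $28\varepsilon(1+\lambda)<1$, so (1.1) holds. ∎

### 3.2 Proof of Theorem 2.1

Calabro et al. (2008) prove that if uniquely satisfiable 3-SAT has randomized algorithms of time $2^{\delta N}$ for every $\delta>0$, then so does 3-SAT. The sparsification lemma (Impagliazzo et al., 2001) writes a 3-CNF formula as a disjunction of $2^{\delta N}$ such formulas, each of size $O_\delta(N)$ and on the same variables. It therefore suffices to find, in randomized time $2^{o(\nu)}$, the solution of a uniquely satisfiable 3-CNF formula $\varphi$ with at most $\nu$ variables and at most $\nu$ clauses.

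Throughout, $\nu$ is large, $w$ is the least odd integer with $w^{100}\ge\nu$, and
$$p=w^{-3},\qquad b=w^{37},\qquad r=w^{40}.$$
We use three lemmas. The first, proved in Appendix A.1, makes uniqueness robust.

**Lemma 3.1.** *One can construct in polynomial time a 3-CNF formula $\psi$ with $s\le w^{101}$ variables, each occurring in at most $w^{1/3}$ clauses, with the following property. It has a solution $\sigma$ from which the solution of $\varphi$ can be read, and any assignment violating $t$ clauses is within Hamming distance $w^{1/3}t$ of $\sigma$.*

We identify $\sigma$ with its set of $s$ true literals.

**Lemma 3.2.** *One can draw, in time $\exp(O(w^{98}))$, a graph on at most $\exp(2w^{98})$ vertices, each labeled by a set of literals of $\psi$. With probability at least $\exp(-w^{82})$, it has a clique $K$ of size $r$ such that:*

1. *the union of the labels in $K$ is $\sigma$;*
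2. *every vertex outside $K$ has at most $b$ neighbors in $K$;*
3. *every nonempty set $U$ of at most $r$ vertices outside $K$ has a member with at most $b$ neighbors in $U$.*

*Proof of Lemma 3.2.* The idea is to sample so sparsely that nearly correct labels are absent, and to wait for the rare event that $r$ exactly correct ones appear.

Call a set of literals *forbidden* if it is a pair of opposite literals, or if it consists of the negated literals of a clause. A set is *legal* if it contains no forbidden set. The *errors* of a set $v$ form the set $E_v=v\setminus\sigma$.

*Step 1: the cost of being legal.* Let $A$ be a set of at least $s$ literals, containing $t_1$ opposite pairs and $t_2$ other forbidden sets. At most $t_1$ variables have no literal in $A$. Assign each variable its literal in $A$ when there is exactly one, and its value in $\sigma$ otherwise. This assignment violates at most $t_2+w^{1/3}t_1$ clauses. By Lemma 3.1,
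$$|A\setminus\sigma|\le t_1+w^{1/3}(t_2+w^{1/3}t_1)\le w(t_1+t_2).$$
A forbidden set meets at most $3w$ forbidden sets, so $A$ contains at least $|A\setminus\sigma|/(3w^2)$ disjoint ones. If each literal of $A$ is kept independently with probability $p$, the result is therefore legal with probability at most
$$\exp(-\gamma|A\setminus\sigma|),\qquad\text{where }\gamma=\frac{p^3}{3w^2}=\frac{w^{-11}}3. \tag{3.4}$$

*Step 2: the graph and its clique.* Let $\mu$ be the law of the set that contains each of the $2s$ literals independently with probability $p$. Draw a Poisson process of intensity $M\mu$, where $M=s^{-r}(1-p)^{-s}$. Its legal points are the vertices. Two vertices are adjacent if their union contains no opposite pair. We abort if more than $\exp(2w^{98})$ points are drawn. All draws can be simulated within total variation distance $2^{-\nu}$, which is negligible below.

The sets with a prescribed error set $E$ have total intensity $s^{-r}(p/(1-p))^{|E|}$. Hence those with fewer than $t$ errors have intensity at most $s^{t-r}$. Let $\Omega$ be the event that exactly $r$ points have no error and that every other point has at least $r$ errors. Then
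$$\mathbf P(\Omega)\ge\exp(-1)\,s^{-r^2}/r!\ge\exp(-w^{81}).$$
We condition on $\Omega$. This does not affect the points with at least $r$ errors, so the probability of aborting is $o(1)$.

The $r$ points without errors form a clique $K$. They are independent random subsets of $\sigma$, each keeping every literal with probability $p$. They fail to cover $\sigma$ with probability at most $s\exp(-pr)=o(1)$. The probability that some $b$ of them all miss the same $r$ literals of $\sigma$ is at most $2^rs^r\exp(-prb)=o(1)$. Since the neighbors of $v$ all miss the negations of the literals in $E_v$, the first two statements follow.

*Step 3: confined pairs are rare.* Put $\eta=\gamma/(4\log(s+1))$. Let $D,D'$ be sets of literals outside $\sigma$, and put $\delta=\max(|D|,|D'|)$. Say that a pair $(v,v')$ of legal sets is *confined by* $(D,D')$ if
$$v\cap\neg D'=v'\cap\neg D=\emptyset,\qquad|E_v\setminus D|\le\eta\delta,\qquad|E_{v'}\setminus D'|\le\eta\delta .$$
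Set $A=(\sigma\setminus\neg D')\cup D$ and $A'=(\sigma\setminus\neg D)\cup D'$, so that $|A|+|A'|=2s$. There are at most $(s+1)^{\eta\delta}$ possible values of $v\setminus A=E_v\setminus D$, each of probability at most $(1-p)^{2s-|A|}$. The same holds for $v'\setminus A'$.

Suppose by symmetry that $|D|=\delta$. Then $|A|\ge s$ and $|A\setminus\sigma|=\delta$. The set $v\cap A$ is independent of $v\setminus A$ and must be legal. By (3.4), the confined pairs have total intensity at most
$$M^2(1-p)^{2s}(s+1)^{2\eta\delta}\exp(-\gamma\delta)\le\exp(-\gamma\delta/2). \tag{3.5}$$

Consider the scales $\ell\in\{r,2r,4r,\dots\}$ with $\ell\le s$. Let $V_\ell$ be the set of vertices outside $K$ with fewer than $2\ell$ errors. Put
$$f=3\sqrt r,\qquad h=\lceil24f\gamma^{-1}\log s\rceil .$$
For a family $F$ of at most $f$ sets, call a pair *$(F,\ell)$-confined* if it is confined by some $(D,D')$ with $\delta\ge\ell/2$, where $D$ and $D'$ are unions of error sets of members of $F$. By (3.5), these pairs have intensity at most $4^f\exp(-\gamma\ell/4)\le\exp(-\gamma\ell/8)$.

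Count the configurations made of a family $F\subset V_\ell$ of size at most $f$ and of $h$ disjoint $(F,\ell)$-confined pairs in $V_\ell\setminus F$. For a Poisson process, expected numbers of tuples of distinct points are given by the product intensity. The expected count is thus at most
$$(f+1)\,s^{2\ell f}\exp(-\gamma\ell h/8)\le(f+1)\,s^{-\ell f}.$$
With probability $1-o(1)$, no such configuration exists at any scale. We assume this from now on.

*Step 4: sparsity.* Let $U$ be as in the third statement. Fix $\ell$, and consider the edges in $U$ whose larger number of errors lies in $[\ell,2\ell)$. Form $F$ by keeping each member of $U\cap V_\ell$ independently with probability $r^{-1/2}$. Let $D_v(F)$ be the union of the error sets of the neighbors of $v$ in $F$. Call an ordered adjacent pair $(v,v')$ in $U\cap V_\ell$ *exceptional* if
$$|E_{v'}\setminus D_v(F\setminus\{v'\})|>\eta\,|D_v(F\setminus\{v'\})| .$$
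This event is independent of whether $v'\in F$.

Fix $v$, and let $v'$ range over its exceptional partners in $F$. The sets on the left are disjoint subsets of $D_v(F)$, each filling more than a fraction $\eta/(1+\eta)$ of it. So there are at most $2/\eta$ such partners. By the independence just noted, the expected total number of exceptional pairs is at most $2r^{3/2}/\eta$. By Markov's inequality, we may fix $F$ with $|F|\le f$ and with at most $6r^{3/2}/\eta$ exceptional pairs.

Take an edge $\{v,v'\}$ of scale $\ell$ that avoids $F$ and is exceptional in neither order. It is confined by $(D,D')=(D_{v'}(F),D_v(F))$. Also $\ell\le(1+\eta)\delta$, so it is $(F,\ell)$-confined. By Step 3 these edges contain no matching of size $h$, so $2h$ vertices cover them. The number of edges of scale $\ell$ is therefore at most
$$r(f+2h)+6r^{3/2}/\eta=O(w^{71}\log w).$$
Summing over $O(\log w)$ scales, $U$ spans at most $w^{72}<b^2/2$ edges. Its minimum degree is thus at most $b$. ∎

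Let $V$ be the vertex set of the graph and $\mathcal T$ the set of its cliques of size $w$. Put
$$d=|\mathcal T|\le\exp(2w^{99}),\qquad k=2^r,\qquad n=2^{8w^{99}},$$
so that $dk=o(\sqrt n)$. Draw $y_1,\dots,y_n$ independently and uniformly in $\{-1,1\}^V$, and define the data by
$$x_i=\Big(\prod_{v\in T}y_{i,v}\Big)_{T\in\mathcal T}.$$
The construction does not use $K$.

**Lemma 3.3.** *Suppose the graph has a clique $K$ as in Lemma 3.2. With probability $1-o(1)$, the data have absolute margin $\exp(w)$, and their optimal clusters are*
$$C_a=\{i:\ y_i|_K=a\},\qquad a\in\{-1,1\}^K .$$
*These have sizes in $[n/(2k),2n/k]$. A coordinate $T$ is constant on every cluster if and only if $T\subset K$.*

*Proof of Lemma 3.3.* The coordinates inside $K$ separate the clusters. The others are far more numerous, but we show that they have light tails in every direction.

Let $\mathcal T'=\{T\in\mathcal T:T\not\subset K\}$, and let $\xi_i$ be the part of $x_i$ indexed by $\mathcal T'$. Any set of at most $r$ vertices contains at most
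$$\Psi=r\binom{2b}{w-1}$$
members of $\mathcal T'$. Indeed, by Lemma 3.2, its vertices outside $K$ can be removed one by one, each having at most $2b$ neighbors in the set when it is removed.

We turn this into a moment bound by an argument classical in the study of combinatorial dimension (Blei, 2001). Let $|\alpha|\le1$ and $j=r/w$. Let $(z_v)_{v\in V}$ be independent and uniform on the unit circle, and put $S=\sum_{T\in\mathcal T'}\alpha_T\prod_{v\in T}z_v$. A monomial of $S^j$ involves at most $r$ vertices, so it arises from at most $\Psi^j$ tuples $(T_1,\dots,T_j)$. Orthogonality of monomials and the Cauchy–Schwarz inequality give $\mathbf E|S|^{2j}\le\Psi^j$.

For $y_v=\operatorname{sign}\operatorname{Re}z_v$ we have $\mathbf E[z_v\mid y_v]=2y_v/\pi$. Setting $B=\pi^w\sqrt\Psi$, Jensen's inequality gives
$$\mathbf E\langle\alpha,\xi_i\rangle^{2j}\le(\pi/2)^{2r}\Psi^j=4^{-r}B^{2j}.$$
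Since $(t-B)_+^2\le B^2(t/B)^{2j}$, it follows that $\mathbf E(\langle\alpha,\xi_i\rangle-B)_+^2\le B^2/k$.

The function $t\mapsto(t-B)_+^2$ is $2\sqrt d$-Lipschitz on $[-\sqrt d,\sqrt d]$. By symmetrization and contraction, the supremum over $\alpha$ of its empirical mean minus its expectation has mean at most $4d/\sqrt n=o(1/k)$. So, with probability $1-o(1)$,
$$\sum_i(\langle\alpha,\xi_i\rangle-B)_+^2\le2B^2n/k\qquad\text{for all }|\alpha|\le1.$$
By Cauchy–Schwarz, this implies
$$|\xi(A)|\le B|A|+B\sqrt{2|A|n/k}\qquad\text{for all }A. \tag{3.6}$$

The cluster sizes lie in the stated interval with probability $1-o(1)$, by Chernoff's bound. Given the clusters, the $\xi_i$ are independent and centered. Their cluster means $\bar\xi_a$ thus satisfy $\sum_a\mathbf E|\bar\xi_a|^2\le2dk^2/n=o(1/d)$. We may therefore assume that $|\bar\xi_a|\le d^{-1/2}$ for all $a$. In particular, no coordinate in $\mathcal T'$ is constant on a cluster.

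Now let $a\ne a'$. If they differ at $v$ and agree at $v'$, then for each set $T_0\subset K\setminus\{v,v'\}$ of size $w-1$, exactly one of the coordinates $T_0\cup\{v\}$ and $T_0\cup\{v'\}$ separates them. If $a'=-a$, every $T\subset K$ separates them, because $w$ is odd. Hence $\Delta^2\ge4\binom{r-2}{w-1}$, and
$$\frac{\Delta^2}{B^2}\ge\frac1{r\pi^{2w}}\Big(\frac{r-2}{2b}\Big)^{w-1}\ge w^{2w}.$$

We apply Proposition 2.7 with $\varepsilon=6B/\Delta$. The residual of $i\in C_a$ is $\xi_i-\bar\xi_a$ on $\mathcal T'$ and zero elsewhere. So the inner products in the first condition are at most $4\le\varepsilon\Delta^2$. Next, $\omega\ge\Delta^2n/(2k)$ and $\operatorname{mix}(A)\ge|A|-2n/k$, which gives
$$W(A)\ge\Delta^2\max\big(n/(2k),\,|A|/4\big).$$
By (3.6),
$$|e(A)|\le2B|A|+B\sqrt{2|A|n/k}\le\varepsilon\sqrt{|A|W(A)}.$$
The margin is at least $w^w/360\ge\exp(w)$. ∎

We can now conclude. Since $\log n\le w^{100}$ and $\log k\le\sqrt{\log n}$, the data of Lemma 3.3 belong to the class in Theorem 2.1. Their optimal clusters reveal $K$, hence $\sigma$, hence the solution of $\varphi$.

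Suppose this class were tractable. Draw the graph and the data, run the algorithm up to its time bound, and test the resulting assignment on $\varphi$. One trial takes time $\exp(O(w^{99}))$ and succeeds with probability at least $\frac12\exp(-w^{82})$. Repeating it solves $\varphi$ in time $\exp(O(\nu^{0.99}))$, a contradiction. ∎

### 3.3 Proof of Theorem 2.3

Let $E_l$ be the matrix whose rows are the residuals in $C_l$. Theorem 3.1 of Li et al. (2020, arXiv numbering) states that $Z^\star$ is the unique solution of the relaxation provided that, for all $a\ne b$ and $i\in C_a$,
$$\Big\langle x_i-\frac{c_a+c_b}2,\frac{c_a-c_b}{|c_a-c_b|}\Big\rangle>\frac12\sqrt{\Big(\frac1{n_a}+\frac1{n_b}\Big)\sum_l\|E_l\|_{\rm op}^2}. \tag{3.7}$$
Put $L=1+\lambda$. Apply (1.1) to the quantizer that differs from $q^\star$ only by sending $i$ to $c_b$. It shows that the left side of (3.7) is at least $\lambda|c_a-c_b|/(2L)$.

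To bound the right side, we merge two clusters and reuse the free center. Let
$$\kappa=\min_{a\ne b}\frac{n_an_b}{n_a+n_b}|c_a-c_b|^2 .$$
Let $q_0$ be obtained from $q^\star$ by sending a minimizing pair of clusters to the centroid of their union. Then $\sum_i|q_0(i)-q^\star(i)|^2=\kappa$ and $\sum_i\langle e_i,q_0(i)-q^\star(i)\rangle=0$.

Take a nonempty set $A\subset C_l$. Let $\delta$ be the constant value of $q_0-q^\star$ on $C_l$, so that $|A||\delta|^2\le\kappa$. Put $t=Le(A)/|A|$, and let $q$ equal $c_l+t$ on $A$ and $q_0$ elsewhere. By (1.1),
$$2|A|\langle t,t-\delta\rangle\le\kappa+|A|(|t|^2-|\delta|^2),$$
that is, $|A||t-\delta|^2\le\kappa$. Therefore $|e(A)|\le2\sqrt{\kappa|A|}/L$.

For a unit vector $u$, it follows that the $j$-th largest positive value of $\langle e_i,u\rangle$ on $C_l$ is at most $2\sqrt{\kappa/j}/L$. The same holds for $-u$. Summing squares and using the concavity of the logarithm,
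$$\sum_l\|E_l\|_{\rm op}^2\le\frac{8\kappa}{L^2}\sum_l(1+\log n_l)\le\frac{8\kappa}{L^2}\,k\Big(1+\log\frac nk\Big).$$
Thus (3.7) holds as soon as
$$\lambda^2>8k\big(1+\log(n/k)\big). \tag{3.8}$$
Appendix A.2 shows that solving the relaxation to polynomially many bits suffices to read off the clusters. ∎

### 3.4 Proof of Theorem 2.5

The observations with $v=\pm1$ will form two clusters. We spread the noise over logarithmically many scales, which gains the factor $\sqrt{\log n}$. We divide the remaining points into $k-2$ clusters by known tags, which gains the factor $\sqrt k$. Below, $h$ is large, and $C$ and all implied constants are absolute.

*Construction.* Put $J=\lfloor\log_4h\rfloor$. For each level $j=0,\dots,J-1$, form $\lfloor m/(J4^j)\rfloor$ sums of $4^j$ observations, using no observation twice. Let $n$ be the total number of sums. Then $m/(2J)\le n\le m$, so $k=k(n)\le h$. The $i$-th sum is $\theta s_iu+\xi_i$, where $s_i$ is an integer. At level $j$, the vector $\xi_i$ is centered Gaussian with covariance at most $4^jI\preceq(h/4)I$.

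Put $g=k-2$ and $\tau^2=h^3$. Within each level, assign tags $t(i)\in\{1,\dots,g\}$ cyclically. With $f_1,\dots,f_g$ the standard basis of $\mathbb R^g$, the data are
$$x_i=(\theta s_iu+\xi_i,\ \tau f_{t(i)}).$$
We will apply Proposition 2.7, with $\varepsilon=C/\sqrt{Jg}\ge1/h$, to the partition
$$C_\pm=\{i:\pm s_i>0\},\qquad C_t=\{i:s_i=0,\ t(i)=t\}.$$
Set $\mu=2m/(Jg)\ge h^{24}/J$. The set $I_{jt}$ of indices with level $j$ and tag $t$ has at most $\mu4^{-j}$ elements. Bars denote cluster means. All the following estimates hold with probability $1-o(1)$.

*Counting.* Each sign of $v$ occurs $(1/2+o(1))d$ times among the observations used, since $\rho m=d$. The expected number of ordered pairs of nonzero $v$'s falling in a common sum is at most $mh\rho^2=h^{16}$, so there are at most $h^{17}$ such pairs. Consequently,
$$d/3\le n_\pm\le d,\qquad n_t\ge\mu/4\ge d,\qquad\sum_{s_i\ne0}(|s_i|-1)^2\le h^{17}, \tag{3.9}$$
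and $1\le\pm\bar s_\pm\le1+O(h^{-3})$.

*Gaussian estimates.* Condition on $u$ and the $s_i$. A centered Gaussian vector in $\mathbb R^d$ with covariance at most $I$ has norm above $\sqrt d+x$ with probability at most $\exp(-x^2/2)$. Take a union bound over sets of each size, with $x^2/2$ equal to $d$ plus the logarithm of their number. We obtain, for all nonempty $B$,
$$|\xi(B)|^2\le Ch|B|\,(d+|B|\log m), \tag{3.10}$$
and, for all nonempty $B\subset I_{jt}$,
$$|\xi(B)|\le C2^j\Big(\sqrt{|B|d}+|B|\sqrt{1+\log(\mu4^{-j}/|B|)}\Big). \tag{3.11}$$
Gaussian tail bounds also give, for all $i$ and $a$,
$$|\xi_i|^2\le hd,\qquad n_a|\bar\xi_a|^2\le hd,\qquad|\langle\xi_i,u\rangle|\le h,\qquad|\langle\xi_i,\bar\xi_a\rangle|\le h^{3/2}. \tag{3.12}$$
For the last bound, the term $|\xi_i|^2/n_a$, if present, is at most $3h$. Given $\xi_i$, the rest is centered Gaussian with variance at most $h^2$.

Recall that $\theta^2=h^5/2$, and note that $|\bar\xi_a|^2\le3h$. Thus $|c_a-c_b|\ge\tau$ for two distinct tags, and $|c_a-c_b|\ge\theta/2$ for every other pair of distinct clusters. With (3.9), this gives
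$$W(A)\ge m/24+\tau^2\operatorname{mix}(A)/4. \tag{3.13}$$

*First condition.* Let $i\in C_a$ and $b\ne a$. If $a$ and $b$ are both tags, then by (3.12),
$$\langle e_i,c_b-c_a\rangle=\langle\xi_i-\bar\xi_a,\bar\xi_b-\bar\xi_a\rangle=O(h^{3/2})\le\tau^2/h .$$
Otherwise,
$$\langle e_i,c_b-c_a\rangle=\theta(s_i-\bar s_a)\,\langle(u,0),c_b-c_a\rangle+O(\theta h+\tau^2).$$
The first term vanishes when $a$ is a tag. When $a=+$, the inner product in it lies in $[-3\theta,0]$ and $s_i-\bar s_+\ge-O(h^{-3})$, so the term is at most $O(h^2)$. The case $a=-$ is symmetric. The total is at most $O(h^{7/2})\le\theta^2/(4h)$. So the first condition holds with constant $1/h\le\varepsilon$.

*Second condition.* By (3.9) and (3.12),
$$\sum_i|e_i-(\xi_i,0)|^2=O(\theta^2h^{17}+khd+\tau^2d)=O(h^{23})\le\mu .$$
Hence $|e(A)|\le|\xi(A)|+\sqrt{\mu|A|}$. Let $A_0$ be a largest intersection of $A$ with a cluster. By (3.10),
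$$|\xi(A\setminus A_0)|^2\le C|A|\big(hd+h\operatorname{mix}(A)\log m\big)\le\frac{C|A|}{Jg}\big(m+\tau^2\operatorname{mix}(A)\big).$$
It remains to show that $|\xi(A_0)|\le C\sqrt{\mu|A|}$. If $A_0\subset C_\pm$, this follows from (3.10), as $|A_0|\le d$.

If $A_0\subset C_t$, apply (3.11) to each set $A_0\cap I_{jt}$. The first terms sum to at most $C\sqrt{hd|A|}$. For the second terms, put
$$z_j=2^j\sqrt{|A|/\mu},\qquad\beta_j=4^j|A_0\cap I_{jt}|/\mu\le\min(1,z_j^2).$$
Since $\beta\sqrt{1+\log(1/\beta)}\le C\beta^{3/4}$ on $(0,1]$, they sum to at most
$$C\sum_j\mu2^{-j}\beta_j^{3/4}\le C\sqrt{\mu|A|}\,\sum_j\min\big(z_j^{-1},z_j^{1/2}\big)\le C\sqrt{\mu|A|}.$$
The last sum is bounded independently of $J$, because $z_{j+1}=2z_j$. Together with (3.13), this proves the second condition.

*Conclusion.* Since $\varepsilon\to0$, Proposition 2.7 gives a margin at least $\sqrt{Jg}/C\ge c\sqrt{k\log n}$. Rounding the coordinates to precision $m^{-10}$ preserves both conditions with $2\varepsilon$ in place of $\varepsilon$, so the data may be taken rational.

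Suppose the class were tractable. Repeating the algorithm and keeping the best output yields the optimal centroids with probability $1-o(1)$. Their projections on $\mathbb R^d$ equal $\theta\bar s_au+O(\sqrt h)$. Normalizing the longest projection gives $\hat u$ with $|\langle\hat u,u\rangle|\to1$, contradicting Conjecture 2.4. ∎

## A Technical results

### A.1 Proof of Lemma 3.1

We use the arithmetization of Babai et al. (1991), arranged so that the encoded proof is canonical in the sense of Goldreich and Sudan (2006). Fix a large constant $m$. Let $h=\lceil(3\nu)^{1/m}\rceil$, let $\mathbb F$ be a field of characteristic $2$ and size $Q\in[14mh,28mh]$, and let $H\subset\mathbb F$ have $h$ elements. All degrees below are degrees in each variable separately.

*Equations.* Give each clause three slots, repeating a literal if necessary, and place the slots in $H^m$. Let $\pi_1$ cycle through the slots of each variable, and $\pi_2$ through the slots of each clause. Let $\beta(z)\in\{0,1\}$ be the value that makes the literal at $z$ true. Unused positions are fixed by both permutations and have $\beta=0$. The system
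$$f^2+f=0,\qquad f+f\circ\pi_1=0,\qquad\prod_{i=0}^2(f+\beta)\circ\pi_2^i=0 \tag{A.1}$$
has exactly one solution $f:H^m\to\mathbb F$, and it encodes the solution of $\varphi$.

*Tables.* Given a polynomial $g_0$ of degree less than $h$, with restriction $f$ to $H^m$, we derive $O(m)$ further polynomials by three rules.

First, any permutation of $H^m$ factors, in polynomial time, into $2m-1$ permutations that each change only one coordinate (Beneš, 1965). Suppose $\pi$ changes only coordinate $i$. Let $I_a$ be the polynomial of degree less than $h$ interpolating the indicator of $\{\pi(z)_i=a\}$. Then
$$g'(z)=\sum_{a\in H}I_a(z)\,g(z_1,\dots,z_{i-1},a,z_{i+1},\dots,z_m)$$
agrees with $g\circ\pi$ on $H^m$. Iterating gives extensions of $f\circ\pi_1$, $f\circ\pi_2$ and $f\circ\pi_2^2$, of degree at most $2mh$.

Second, substitute these, and interpolants of the known functions $\beta\circ\pi_2^i$, into (A.1). This gives three polynomials of degree at most $Q/2$.

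Third, replace each of these three by its interpolant from $H$ along the first axis, then the second, and so on. The three final polynomials vanish identically if and only if $f$ solves (A.1).

Each rule computes a polynomial on every line parallel to some axis from earlier polynomials on the same line.

*Tests.* Regard all these polynomials as unknown tables $\mathbb F^m\to\mathbb F$. On every two-dimensional axis-parallel plane, test that each table has degree at most $Q/2$, and that the first has degree less than $h$. Test each rule on each of its lines. Test that the three final tables vanish on each line parallel to the first axis.

Suppose at most $t$ tests fail. We use the following theorem of Viderman (2015). If $\mathcal C$ is a linear code of relative distance $\delta$ and $j\ge3$, then for any array, the average relative distance of its axis-parallel hyperplane sections to $\mathcal C^{\otimes(j-1)}$ is at least $\delta^j/(2j^2)$ times its relative distance to $\mathcal C^{\otimes j}$. Apply this to Reed–Solomon codes for $j=m,\dots,3$. It shows that each table differs in $O_m(Q^2t)$ entries from a polynomial of the tested degree.

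Assume $t\le Q^{m-4}$. We claim that these polynomials are the ones the rules derive from the first of them. Inductively, the polynomial close to a table and the derived polynomial agree on every line where the rule's test passes and no table has an error. So they differ in $O_m(Q^3t)$ points. But distinct polynomials of degree at most $Q/2$ differ in at least $(Q/2)^m$ points, which proves the claim. For the same reason, the three final polynomials vanish.

The first polynomial therefore extends the solution of (A.1), and the tables differ from the correct ones in at most $Q^5t$ entries. This bound is trivial when $t>Q^{m-4}$.

*Clauses.* Write the entries in binary. Each test is computed by a Boolean circuit of size at most $Q^{A}$, for an absolute constant $A$. Give each circuit its own gate variables, with clauses of width at most three stating that its gates are correct and that it accepts. This is $\psi$, and $\sigma$ consists of the correct tables and gate values.

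There are $O_m(Q^{m-1})$ tests, each entry is read by $O_m(1)$ tests, and $Q^m=O_m(\nu)$. So $\psi$ has at most $\nu Q^{A+1}$ variables, each occurring in at most $Q^{A+1}$ clauses. An assignment violating $t$ clauses fails at most $t$ tests. A gate can differ from $\sigma$ only if its circuit reads a wrong entry or contains a violated clause. The distance to $\sigma$ is thus at most $Q^{A+6}t$. It suffices to choose $m>300(A+6)$, so that $Q^{A+6}\le\nu^{1/300}\le w^{1/3}$ for large $\nu$. ∎

### A.2 Rounding the relaxation

Assume the hypothesis of Theorem 2.3. Let $\Phi_t$ be the objective of the relaxation for the data $q^\star(i)+te_i$. For feasible $Z$, we can write $\Phi_t(Z^\star)-\Phi_t(Z)=\alpha+t\beta-t^2\gamma$, where
$$\alpha=\frac12\sum_{i,j}Z_{ij}|q^\star(i)-q^\star(j)|^2,\qquad\gamma=\sum_{i,j}Z_{ij}\langle e_i,e_j\rangle\ge0 .$$
For $t=1.01$, these data have margin $(1+\lambda)/1.01-1$, which still satisfies (3.8). The difference is therefore nonnegative at $t=1.01$, and hence at least $\alpha/101$ at $t=1$.

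The eigenvalues of $Z$ lie in $[0,1]$, so $\|Z\|_F^2\le k$ and
$$\|Z-Z^\star\|_F^2\le2\big(k-\langle Z,Z^\star\rangle\big)\le2\sum_{q^\star(i)\ne q^\star(j)}Z_{ij}\le4\alpha/\Delta^2 .$$
If $Z$ is optimal up to $\Delta^2/(10^4n^2)$, then $i$ and $j$ share a cluster exactly when $Z_{ij}>1/(2n)$. For rational data, this accuracy requires polynomially many bits, and the ellipsoid method attains it in polynomial time. ∎
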